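# Coverage without Locations: Optimal Confidence for Runtime Validation of Lipschitz-continuous Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of a parameter space can be certified inconsistent with a trace by a monitor that samples a Lipschitz model at random, keeps the residuals, and forgets where it sampled. ModelGuard is such a monitor, and in dimension $n$ it credits each sample with only $2^{-n}$ of its elimination ball. We show that this factor can be removed and that nothing further can be gained. If $r(x)$ is the elimination radius at $x$, the best confidence after $K$ samples from the unit cube is $1-\int e^{-K(2r)^n}$, for every model, up to an error of order $nK^{-1/n}+K^{-1/2}$. We also determine the price of forgetting. When the true Lipschitz constant is at most $\kappa$ times the declared one, certifying coverage takes, in the worst case, $\big(\Theta(1)/(1-\kappa+1/n)\big)^n$ times as many samples as achieving it.

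## 1. Introduction

A safety argument for an autonomous system applies only while the system behaves like its model. Runtime validation checks this by asking whether some value of the model's parameters explains the observed data. When the model is a neural network or a simulator, a monitor may have nothing to work with except model evaluations and a Lipschitz constant.

Invalidation methods are available for several model classes, including nonlinear systems (Prajna, 2006), switched affine systems (Ozay et al., 2014), and Lipschitz systems known through data (Jin et al., 2020). Our starting point is ModelGuard, due to Carpenter et al. (2021). It samples parameters uniformly, and each sample that fails to explain the trace rules out a ball around itself. The reported confidence is a probabilistic lower bound on the volume of the union of these balls. Its unusual feature is that the bound uses only a histogram of the radii, although the overlaps depend on the centers. This raises a question that appears not to have been studied: *what is the most that the radii alone can certify?*

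Related methods rely on the centers. Covering by Lipschitz balls goes back to Evtushenko (1971), and Bachoc et al. (2021) and Zhao (2026) bound the number of adaptive evaluations needed for a complete cover. With access to the centers, a partial cover can be measured using held-out test points, streaming algorithms (Meel et al., 2021), or the missing-mass estimators of Maurer (2022). Maurer also proves concentration for balls of a common radius, in terms of a packing number that can be exponential in $n$. The closest work in stochastic geometry is by Ahlberg and Tykesson (2018), who show that radii read from a stationary field cover no more, in expectation, than independent radii with the same distribution. A certificate requires the opposite extreme, with high probability and in a domain with a boundary.

This paper makes three contributions:

1. a certificate that removes the factor $2^n$ from ModelGuard's bound and replaces its factor $1/\delta$, at risk $\delta$, by a dimension-free additive term $\sqrt{8\ln(1/\delta)/K}$;
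2. a converse showing that this certificate is optimal on every individual model, up to an error that vanishes uniformly as $K\to\infty$;
3. matching bounds, at the exponential scale in $n$, on the cost of discarding the locations.

Section 2 states the problem. Section 3 presents the results and an anytime implementation. Section 4 evaluates the bounds on three parameter spaces, and Section 5 concludes. The proofs are in the appendices.

## 2. Problem Formulation

This section reduces a model and a trace to a single function, then specifies what a monitor may observe.

### 2.1 Notation and Preliminaries

All norms are infinity norms, $t_+=\max(t,0)$, and $\lambda$ is Lebesgue measure. The parameter space is a box $\mathcal X=\prod_{i=1}^n[0,\ell_i]$. After a common rescaling of the coordinates, with the Lipschitz constant adjusted accordingly, $\lambda(\mathcal X)=1$. We write
$$\ell_*=\min_i\ell_i,\qquad \Lambda=\sum_i 1/\ell_i,$$
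so that $\Lambda=n$ for the cube. We will use the inequality
$$(1-t)_+^K\ge e^{-Kt}-1/K\qquad(t\ge0,\ K\ge1).\tag{1}$$
It is immediate for $t>1$ and follows from $(1-t)^Ke^{Kt}\ge(1-t^2)^K\ge1-Kt^2$ otherwise.

**Definition 1 (Radius and Coverage).** Let the model $G(x,u)$ be $L$-Lipschitz in $x\in\mathcal X$, let $(u,y)$ be a trace, and let $\epsilon$ be the acceptable error. The radius and elimination neighborhood of $x$ are
$$r(x)=\frac{(\|G(x,u)-y\|-\epsilon)_+}{L},\qquad C_x=\{x'\in\mathcal X:\|x'-x\|<r(x)\}.$$
For independent uniform samples $x_1,x_2,\dots$, put $r_k=r(x_k)$. The coverage after $K$ samples is $\Gamma_K=\lambda(C_{x_1}\cup\dots\cup C_{x_K})$.

No point of $C_x$ explains the trace. Let $\mathcal R$ be the set of positive 1-Lipschitz functions on $\mathcal X$. These are exactly the radius functions of inconsistent traces, since $r\in\mathcal R$ arises from $G=Lr+\epsilon$ and $y=0$.

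### 2.2 Problem Statement

**Definition 2 (Residual-only Certificate).** A residual-only certificate with risk $\delta$ is a possibly randomized function $\gamma$ of $(r_1,\dots,r_K)$ such that $\mathbb P[\gamma>\Gamma_K]\le\delta$ for every $r\in\mathcal R$.

**Problem 1.** For each $r\in\mathcal R$, find the largest confidence that a residual-only certificate can report. Compare the number of samples needed to certify coverage with the number needed to achieve it.

Since a certificate can be tailored to a particular $r$, it is not evident that one certificate can be best for all models. We show that one is, up to a small error, and that its value is
$$\Phi_K(r)=1-\int_{\mathcal X}e^{-K(2r(x))^n}\,dx.\tag{2}$$

## 3. Residual-only Validation with Optimal Confidence

We first review the existing approach. We then give the new certificate, its converse, and the comparison with true coverage.

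### 3.1 The Pointwise Approach

Carpenter et al. (2021) use the *reciprocal* elimination neighborhood of $x$, which consists of the points that both eliminate $x$ and are eliminated by it. It contains the ball of radius $r(x)/2$ about $x$. Away from the boundary this ball has volume $r(x)^n$, whereas $C_x$ has volume $(2r(x))^n$. For radii at most 1, their confidence satisfies
$$\bar\gamma\le1-\frac1\delta\cdot\frac1K\sum_{k=1}^K(1-r_k^n)^K.\tag{3}$$
Indeed, their formula has the prefactor $(1-2e^{-2Kc^2})/(\delta-2e^{-2Kc^2})$. The printed value of $c$ makes its denominator zero, and every larger $c$ makes the prefactor at least $1/\delta$.

The factor $2^n$ cannot be recovered point by point. If $r(z)=\max(\rho-\|z-x\|,\rho/2)$, then $r(x)=\rho$, but only samples within $\rho/2$ of $x$ eliminate it.

### 3.2 Certifying with the Full Neighborhood

The loss disappears on averaging over $x$. To see why, suppose that opposite faces of $\mathcal X$ are glued together. Draw a uniform test point $x$, and let $z$ be its nearest sample, at distance $T$. A common translation of all the points preserves both their joint law and $T$. Hence $z$ is uniform and independent of $T$, and
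$$1-\mathbb E\Gamma_K\le\mathbb P[T\ge r(z)]=\int_{\mathcal X}(1-\lambda(C_z))^K\,dz.$$
This inequality can also be viewed as an instance of the convex-order bound for sums with given marginals (Meilijson and Nádas, 1979).

Two obstacles separate it from a certificate. A box has no translation symmetry, and a single large ball can change the coverage by a constant. We treat the first by reflecting the box in its faces, and the second by discounting the outer part of each ball.

Fix $K$, a risk $\delta\in(0,1)$, a number $\theta\in(0,1)$, and an integer $0\le j\le n$. Roughly, $j$ is the number of faces that a ball may meet without penalty. For $\rho\ge0$ define
$$v(\rho)=2^{n-j}\rho^n,\qquad\varphi(\rho)=\exp\Big(-\frac{1-\theta}{\theta}\big(1-e^{-\theta Kv(\rho)}\big)\Big).$$
For $\rho<\ell_*$, let $p(\rho)$ be the probability that a sum of $n$ independent Bernoulli variables with means $\rho/\ell_i$ exceeds $j$. For $\rho\ge\ell_*$, let $p(\rho)=1$. The boundary allowance is $\beta=\int_0^\infty p(\rho)|\varphi'(\rho)|\,d\rho$, and the certificate is
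$$\gamma_K=1-\beta-\frac1{\theta K}\Big(\ln\frac1\delta-\sum_{k=1}^K\ln\big(1-\theta\varphi(r_k)\big)\Big).\tag{4}$$

**Theorem 1.** For every measurable $r:\mathcal X\to[0,\infty)$, we have $\mathbb P[\gamma_K>\Gamma_K]\le\delta$.

*Proof.* See Appendix A.

The theorem does not use Lipschitz continuity, which is needed only to ensure that the balls contain no explanation of the trace. One choice of $\theta$ gives a simpler form.

**Corollary 2.** Let $K\ge8\ln(1/\delta)$ and $\theta=\sqrt{\ln(1/\delta)/(2K)}$. Then
$$\gamma_K\ge1-\frac1K\sum_{k=1}^Ke^{-K2^{n-j}r_k^n}-\sqrt{\frac{8\ln(1/\delta)}K}-\beta.\tag{5}$$
Moreover:

(a) If $j=0$, then $\beta\le\frac\Lambda2(3/K)^{1/n}$, and with probability at least $1-\delta$,
$$\gamma_K\ge\Phi_K(r)-\frac\Lambda2\Big(\frac3K\Big)^{1/n}-5\sqrt{\frac{\ln(1/\delta)}{2K}}.$$

(b) Fix $\omega>1$. If $\mathcal X$ is the cube, $K\ge\omega^n$, and $j=\lceil n/\omega\rceil$, then $\beta\le7e^{-cn}$ for some $c=c(\omega)>0$.

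*Proof.* See Appendix B.

Part (a) recovers the entire factor $2^n$ lost in (3). Part (b) includes high-dimensional regimes in which almost every ball of the relevant size meets the boundary, and it still recovers a factor $2^{\lfloor n(1-1/\omega)\rfloor}$.

### 3.3 Optimality on Every Model

**Theorem 3.** Let $\gamma$ be any residual-only certificate with risk $\delta$. For every $r\in\mathcal R$ and $\eta>0$, with probability at least $1-\delta-\eta$,
$$\gamma\le\Phi_K(r)+\frac\Lambda2K^{-1/n}+\frac1K+\sqrt{\frac2{\eta K}}.$$

*Proof.* See Appendix C.

The proof constructs a second model with exactly the same distribution of residuals, on which the true coverage is no more than about $\Phi_K(r)$. Together, Corollary 2(a) and Theorem 3 answer the first part of Problem 1. At fixed risk levels, the optimal confidence is
$$\Phi_K(r)\pm O\big(\Lambda K^{-1/n}+K^{-1/2}\big),$$
with a constant independent of the model, the box, and the dimension.

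The boundary term reflects a real effect. Take the constant radius $r=\frac12K^{-1/n}\le\ell_*$, for which $\Phi_K=1-e^{-1}$. One sample covers a uniform point with probability $K^{-1}\prod_i(1-r/(2\ell_i))$. Jensen's inequality and (1) give
$$\mathbb E\Gamma_K\le1-\exp\big(-e^{-\Lambda K^{-1/n}/4}\big)+1/K.$$
For $n\ge2$ and large $K$, the true expected coverage is therefore below $\Phi_K$ by at least a constant times $\Lambda K^{-1/n}$.

### 3.4 The Price of Forgetting

A monitor that uses locations can estimate $\Gamma_K$ itself, which may be much larger than $\Phi_K$. To measure its advantage, let $\mathcal X$ be the cube, fix $0<\gamma_-<\gamma_+<1$, and define
$$K_{\rm cov}(r)=\min\{K:\mathbb E\Gamma_K\ge\gamma_+\},\qquad K_{\rm res}(r)=\min\{K:\Phi_K(r)\ge\gamma_-\}.$$
Declared Lipschitz constants are often conservative. For $\kappa\in[0,1]$, let $P_n(\kappa)$ be the supremum of $K_{\rm res}/K_{\rm cov}$ over the $\kappa$-Lipschitz members of $\mathcal R$.

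**Theorem 4.** There are constants $c_1,c_2>0$, depending only on $\gamma_\pm$, such that for all $n$ and $\kappa$,
$$\frac{c_1}{1-\kappa+1/n}\le P_n(\kappa)^{1/n}\le\frac{c_2}{1-\kappa+1/n}.$$
If $n(1-\kappa)\to\infty$, then $(1-\kappa)P_n(\kappa)^{1/n}\to1$. For each $n$ and $\kappa$, the lower bounds are witnessed by models with arbitrarily large $K_{\rm res}$.

*Proof.* See Appendix D.

The last assertion makes the error in Theorem 3 negligible, so the price applies to every residual-only certificate. A constant that is loose by a factor of ten gives a price of $(10/9+o(1))^n$. A tight constant gives $(\Theta(n))^n$, which is superexponential but finite. For complete certification, by contrast, the slope-dependent factors of Bachoc et al. (2021) and Zhao (2026) diverge as $\kappa\to1$.

### 3.5 Anytime Implementation

Formula (4) is nondecreasing in each $r_k$, so radii may be rounded down and stored in a histogram. Rounding to integer powers of $(1+1/D)^{1/n}$ loses at most a factor $1+1/D$ in each volume. Algorithm 1 evaluates the certificate at checkpoints $K_1<K_2<\cdots$, which are fixed in advance together with their values of $j$ and $\theta$.

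**Algorithm 1.**

1. Set $\gamma\gets0$ and start an empty histogram.
2. For $k=1,2,\dots$:
   - Draw $x$ uniformly. If $r(x)=0$, return *consistent*.
   - Add the rounded value of $r(x)$ to the histogram and discard $x$.
   - If $k=K_m$, evaluate (4) with risk $\delta/(m(m+1))$. Replace $\gamma$ by the result if it is larger.
   - If interrupted, return *inconsistent* with confidence $\gamma$.

The risks sum to $\delta$ and coverage never decreases. With probability at least $1-\delta$, the reported confidence is thus a lower bound on coverage at all times simultaneously. In particular, the decision to stop may depend on the data.

## 4. Worked Examples

We compare (3) with (5) on the three parameter boxes of Carpenter et al. (2021), rescaled to unit volume. These are evaluations of the formulas, not experiments on their networks. We take a constant radius with $r^n=10^{-8}$, risk $\delta=0.01$, and target confidence $0.9$. For (5) we use $j=0$ and the bound on $\beta$ in Corollary 2(a).

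| Parameter box | $n$ | $\Lambda$ | Samples necessary under (3) | Samples sufficient under (5) | Saving |
|---|---|---|---|---|---|
| Mountain car | 2 | 3.87 | $6.9\times10^8$ | $6.0\times10^7$ | over $11\times$ |
| F1tenth racecar | 3 | 3.91 | $6.9\times10^8$ | $3.1\times10^7$ | over $22\times$ |
| Underwater vehicle | 4 | 5.77 | $6.9\times10^8$ | $2.0\times10^7$ | over $34\times$ |

At the listed sample sizes, (5) gives confidences of at least $0.908$, $0.906$, and $0.901$, respectively.

## 5. Conclusion and Future Work

A monitor that keeps only residuals can credit each sample with its whole elimination ball, and the resulting confidence $\Phi_K$ is asymptotically the best available on every model. The remaining gap to true coverage is governed by the slack in the Lipschitz constant. Our converse is informative only when $\Lambda K^{-1/n}$ is small. On the cube with $\omega^n\le K\le n^n$, Corollary 2(b) improves exponentially on the earlier bound, but we have not determined the optimum there.

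## Appendix A. Proof of Theorem 1

Put $b=\theta K$, $K'=(1-\theta)K$, and $\bar\varphi=\int_{\mathcal X}\varphi(r(x))\,dx$.

**Reflection.** Let $\mathbb T=\prod_i\mathbb R/2\ell_i\mathbb Z$, with uniform probability measure $\mu$. Define $\pi:\mathbb T\to\mathcal X$ coordinatewise by $\pi_i(t)=\operatorname{dist}(t,2\ell_i\mathbb Z)$. This map is 1-Lipschitz and sends $\mu$ to $\lambda$. Through $\pi$, we identify functions on $\mathcal X$ with functions on $\mathbb T$ that are even in each coordinate.

For $x\in\mathbb T$ and $\xi\in\mathbb R^n$, set $\chi(x,\xi)=1$ if
$$\|\xi\|<\ell_*\quad\text{and}\quad\#\{i:\pi_i(2x_i+\xi_i)\le\|\xi\|\}\le j,$$
and set $\chi(x,\xi)=0$ otherwise. Let $\nu_x(d\xi)=2^{-j}\chi(x,\xi)\,d\xi$. Note that $\nu_x(\|\xi\|<\rho)\le v(\rho)$.

**Lemma 5.**

(i) $\chi(x,\xi)=\chi(x+\xi,-\xi)$, and $\chi$ is unchanged when $x_i$ and $\xi_i$ both change sign.

(ii) $\int\chi(x,\xi)\,\mu(dx)=1-p(\|\xi\|)$.

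(iii) $\int f(x+\xi)\,\nu_x(d\xi)\le\int_{\mathcal X}f$ for every $x$ and every measurable $f\ge0$ on $\mathcal X$.

*Proof.* Part (i) follows from the definition. For (ii), the variables $\pi_i(2x_i+\xi_i)$ are independent and uniform on $[0,\ell_i]$.

For (iii), the map $\xi\mapsto\pi(x+\xi)$ is a piecewise isometry, so it suffices to show that each point has at most $2^j$ preimages with $\chi=1$. Let $\xi$ be one of largest norm and $\xi'$ any other. In each coordinate,
$$\xi_i'\equiv\xi_i\quad\text{or}\quad\xi_i'\equiv-2x_i-\xi_i\pmod{2\ell_i}.$$
Each congruence has at most one solution with $|\xi_i'|<\ell_i$. The second forces $\pi_i(2x_i+\xi_i)=|\xi_i'|\le\|\xi\|$, which is possible for at most $j$ indices. ∎

We use the following fact twice. If $\sigma$ is a finite absolutely continuous measure on $\mathbb R^n$ and $\sigma(\|\xi\|<\rho)\le m(\rho)$ for all $\rho$, then
$$1-e^{-\sigma(\mathbb R^n)}\ge\int e^{-m(\|\xi\|)}\,\sigma(d\xi).\tag{6}$$
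Equality holds for $m(\rho)=\sigma(\|\xi\|<\rho)$ by the fundamental theorem of calculus, and increasing $m$ decreases the right side.

Define a discounted volume of the points that eliminate $x$:
$$s(x)=\int\mathbf 1\{\|\xi\|<r(x+\xi)\}\,e^{-bv(\|\xi\|)}\,\nu_x(d\xi).$$
By Lemma 5(i), $s$ is even in each coordinate and so is a function on $\mathcal X$.

**Step 1: the effect of one sample.** We claim that for every measurable $g:\mathcal X\to[0,1]$,
$$\int_{\mathcal X}\Big(1-e^{-b\int_{C_z}g}\Big)dz\ge b\int_{\mathcal X}gs.\tag{7}$$
Fix $z\in\mathbb T$ and let $\sigma(d\xi)=b\,\mathbf 1\{\|\xi\|<r(z)\}\,g(z+\xi)\,\nu_z(d\xi)$. If $\|\xi\|<r(z)$, then $\pi(z+\xi)\in C_{\pi(z)}$. Lemma 5(iii) therefore gives $\sigma(\mathbb R^n)\le b\int_{C_{\pi(z)}}g$. Applying (6) with $m=bv$,
$$1-e^{-b\int_{C_{\pi(z)}}g}\ge b\int\mathbf 1\{\|\xi\|<r(z)\}\,g(z+\xi)\,e^{-bv(\|\xi\|)}\,\nu_z(d\xi).$$
Integrate against $\mu(dz)$ and change variables by $(z,\xi)\mapsto(z+\xi,-\xi)$. By Lemma 5(i), the right side becomes $b\int gs$.

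**Step 2: comparison of $s$ with $r$.** We claim that
$$\int_{\mathcal X}e^{-K's}\le\bar\varphi+\beta.\tag{8}$$
Fix $x$ and let $\sigma(d\xi)=K'\,\mathbf 1\{\|\xi\|<r(x+\xi)\}\,e^{-bv(\|\xi\|)}\,\nu_x(d\xi)$. Then
$$\sigma(\|\xi\|<\rho)\le K'\int_0^{v(\rho)}e^{-bt}\,dt=-\ln\varphi(\rho),$$
so (6) gives $1-e^{-K's(x)}\ge\int\varphi(\|\xi\|)\,\sigma(d\xi)$. For fixed $\xi$ with $\|\xi\|=\rho$, translation invariance of $\mu$ and Lemma 5(ii) give
$$\int\mathbf 1\{\rho<r(x+\xi)\}\,\chi(x,\xi)\,\mu(dx)\ge\lambda(r>\rho)-p(\rho).$$
The radial part of $2^{-j}d\xi$ is $v'(\rho)\,d\rho$, and $|\varphi'|=K'e^{-bv}v'\varphi$. Hence
$$1-\int_{\mathcal X}e^{-K's}\ge\int_0^\infty\big(\lambda(r>\rho)-p(\rho)\big)|\varphi'(\rho)|\,d\rho=1-\bar\varphi-\beta.$$

**Step 3: a supermartingale.** Let $W_k=\mathcal X\setminus\bigcup_{i\le k}C_{x_i}$ and $w(z)=1-\theta\varphi(r(z))$, so that $w\ge1-\theta$. For $0\le k\le K$, put
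$$g_k=\mathbf 1_{W_k}e^{-(1-\theta)(K-k)s},\qquad Z_k=\exp\Big(b\int g_k+k\theta\bar\varphi\Big)\prod_{i\le k}w(x_i).$$
Condition on the first $k<K$ samples and let $g=g_ke^{(1-\theta)s}$, which takes values in $[0,1]$. With $z=x_{k+1}$ we have $\int g_{k+1}=\int g-\int_{C_z}g$. By (7),
$$\begin{aligned}
\mathbb E_z\Big[w(z)e^{-b\int_{C_z}g}\Big]&=1-\theta\bar\varphi-\mathbb E_z\Big[w(z)\big(1-e^{-b\int_{C_z}g}\big)\Big]\\
&\le1-\theta\bar\varphi-(1-\theta)b\int gs\\
&\le\exp\Big(-\theta\bar\varphi-(1-\theta)b\int gs\Big).
\end{aligned}$$
Since $g\,(1-(1-\theta)s)\le g_k$, the sequence $Z_k$ is a supermartingale. Now $\int g_K=1-\Gamma_K$, and (8) gives $Z_0\le e^{b\bar\varphi+b\beta}$. Therefore
$$\mathbb E\Big[e^{b(1-\Gamma_K-\beta)}\prod_{k=1}^K\big(1-\theta\varphi(r_k)\big)\Big]\le1.$$
The variable in brackets exceeds $1/\delta$ exactly when $\gamma_K>\Gamma_K$. Markov's inequality completes the proof. ∎

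## Appendix B. Proof of Corollary 2

The hypothesis gives $\theta\le1/4$. Fix $\rho>0$, and write $t=Kv(\rho)$ and $\tau=(1-e^{-\theta t})/\theta$. Since $e^{-\theta t}\le1/(1+\theta t)$, we have $1/\tau\le1/t+\theta$. The function $a\mapsto e^{-1/a}$ is increasing with derivative at most $4e^{-2}<2/3$, so $e^{-\tau}\le e^{-t}+2\theta/3$.

Convexity gives $\varphi(\rho)=e^{-(1-\theta)\tau}\le(1-\theta)e^{-\tau}+\theta$. Consequently,
$$-\frac{\ln(1-\theta\varphi(\rho))}\theta\le\frac{\varphi(\rho)}{1-\theta}\le e^{-\tau}+\frac{4\theta}3\le e^{-t}+2\theta.$$
This extends to $\rho=0$ by continuity. As $\ln(1/\delta)/(\theta K)=2\theta$, inequality (5) follows.

To bound $\beta$, let $b=\theta K$ and let $N$ be Poisson with mean $(1-\theta)/\theta$. Then $\varphi=\mathbb Ee^{-bNv}$, and
$$\int_0^\infty v|\varphi'|\,d\rho=\mathbb E\frac{\mathbf 1\{N\ge1\}}{bN}\le\frac2b\,\mathbb E\frac1{N+1}\le\frac2{(1-\theta)K}\le\frac3K.\tag{9}$$
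Also $\int_0^\infty|\varphi'|\,d\rho\le1$.

For (a), a union bound gives $p(\rho)\le\Lambda\rho=\frac\Lambda2v(\rho)^{1/n}$, which also holds for $\rho\ge\ell_*$. Hölder's inequality and (9) give the bound on $\beta$. By Hoeffding's inequality, the average in (5) exceeds $1-\Phi_K+\theta$ with probability at most $e^{-2K\theta^2}=\delta$.

For (b), monotonicity of $p$ and (9) give $\beta\le p(\rho)+3/(Kv(\rho))$ for every $\rho>0$. Choose $\rho$, depending only on $\omega$, with $2^{1/\omega-1}<\omega\rho<1$. Then
$$p(\rho)\le e^{-2n(1/\omega-\rho)^2},\qquad Kv(\rho)\ge\tfrac12\big(2^{1-1/\omega}\omega\rho\big)^n,$$
the first again by Hoeffding's inequality. The claim follows. ∎

## Appendix C. Proof of Theorem 3

The first step is a continuous form of coordinate compression, a standard device in isoperimetry (see Bollobás and Leader, 1991).

**Lemma 6.** For each $r\in\mathcal R$ there is an $\tilde r\in\mathcal R$ that has the same distribution under $\lambda$ and is nondecreasing in every coordinate.

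*Proof.* Single out coordinate $i$ and write $x=(t,w)$. Let $E_w(c)=\{t\in[0,\ell_i]:r(t,w)\le c\}$, and define
$$r^\uparrow(t,w)=\min\{c:E_w(c)\text{ is nonempty and has length at least }t\}.$$
This is the nondecreasing rearrangement on each line. It preserves positivity and the distribution.

Suppose that $\|(t,w)-(t',w')\|\le d$, and put $c=r^\uparrow(t,w)$. The set $E_{w'}(c+d)$ contains the closed $d$-neighborhood of $E_w(c)$ in $[0,\ell_i]$. This neighborhood either is the whole interval or contains an interval of length $d$ disjoint from $E_w(c)$. Its length is thus at least $\min(\ell_i,t+d)\ge t'$. Hence $r^\uparrow(t',w')\le c+d$, so $r^\uparrow$ is 1-Lipschitz.

Rearrangement preserves pointwise order between lines, and therefore preserves monotonicity in the other coordinates. Apply it for $i=1,\dots,n$. ∎

The certificate $\gamma$ has the same law under $r$ and $\tilde r$, and $\Phi_K(r)=\Phi_K(\tilde r)$. We may therefore assume that $r$ is nondecreasing in every coordinate.

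**An uncovered set.** Let $x\oplus t=(\min(x_i+t,\ell_i))_i$. The function $t\mapsto r(x\oplus t)-t$ is continuous, nonincreasing, and eventually negative. So there is a number $q(x)$ such that, for $t\ge0$,
$$q(x)\le t\iff r(x\oplus t)\le t.$$
If $x\in C_z$ and $d=\|x-z\|$, then $d<r(z)\le r(x\oplus d)$, and so $d<q(x)$.

Let $d_\circ$ be the distance on $\mathcal X$ with opposite faces glued together, and let $B_x=\{z:d_\circ(x,z)<q(x)\}$. Since $d_\circ(x,z)\le\|x-z\|$, every sample that eliminates $x$ lies in $B_x$. Thus
$$1-\Gamma_K\ge V:=\lambda\{x:B_x\text{ contains no sample}\}.$$

**Its mean.** Translate the set $\{x:r(x)\le t,\ \min_ix_i\ge t\}$ by $-(t,\dots,t)$. The result lies in $\{q\le t\}$, so
$$\lambda(q\le t)\ge\lambda(r\le t)-\Lambda t.$$
Let $T\ge0$ be such that $(2T)^n$ is the minimum of $K$ independent uniform variables on $[0,1]$. Then $\mathbb P[T\ge t]=(1-(2t)^n)_+^K$, and Jensen's inequality gives $\mathbb ET\le\frac12K^{-1/n}$. Using $\lambda(B_x)\le(2q(x))^n$ and (1),
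$$\mathbb EV\ge\mathbb E\,\lambda(q\le T)\ge\int_{\mathcal X}(1-(2r)^n)_+^K-\Lambda\,\mathbb ET\ge1-\Phi_K-\frac1K-\frac\Lambda2K^{-1/n}.\tag{10}$$

**Its variance.** For measurable $B,B'\subseteq\mathcal X$, the indicators that they contain no sample have covariance
$$(1-\lambda(B\cup B'))^K-(1-\lambda(B))^K(1-\lambda(B'))^K.$$
By convexity of $t\mapsto t^K$, this is at most
$$K\lambda(B\cap B')\big(1-\max(\lambda(B),\lambda(B'))\big)^{K-1}.$$

For fixed $z$, let $\tau_z(x)$ be the volume of a $d_\circ$-ball of radius $d_\circ(x,z)$. When $x$ is uniform, $\tau_z(x)$ is uniform on $[0,1]$. Moreover, $z\in B_x$ implies $\lambda(B_x)\ge\tau_z(x)$. Writing $\lambda(B_x\cap B_{x'})$ as an integral over $z$, and integrating first in $x$ and $x'$, gives
$$\operatorname{Var}V\le K\int_0^1\!\!\int_0^1(1-\max(\tau,\tau'))^{K-1}\,d\tau\,d\tau'=\frac2{K+1}.$$

By Chebyshev's inequality and Definition 2, with probability at least $1-\delta-\eta$,
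$$\gamma\le\Gamma_K\le1-\mathbb EV+\sqrt{2/(\eta K)}.$$
Substituting (10) completes the proof. ∎

## Appendix D. Proof of Theorem 4

Let $\eta=(\gamma_+-\gamma_-)/3$. In the two upper bounds, $K=K_{\rm cov}(r)$.

**An upper bound for $\kappa<1$.** If $x\in C_z$, then $\|x-z\|<r(x)+\kappa\|x-z\|$. One sample therefore eliminates $x$ with probability at most $t(x)=(2r(x)/(1-\kappa))^n$, and so $\int(1-t)_+^K\le1-\gamma_+$.

Put $M=2\ln(1/\eta)>2$. Then $e^{-MKt}\le(1-t)_+^K+\eta$. This follows from $e^{-2t}\le1-t$ when $t\le1/2$, and from $e^{-M/2}=\eta$ otherwise. Integrating gives
$$K_{\rm res}\le\big\lceil MK(1-\kappa)^{-n}\big\rceil.\tag{11}$$

**An upper bound for all $\kappa$.** We need an elementary fact about unions of boxes.

**Lemma 7.** Take finitely many axis-parallel boxes with centers in the unit cube, and contract each about its center by a factor $t\in(0,1]$. The volume of their union within the cube is multiplied by at least $t^n$.

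*Proof.* Contract one coordinate at a time. By Fubini's theorem it suffices to treat $n=1$. Pass to the circle $\mathbb R/2\mathbb Z$ and add the mirror image of every interval. The resulting union has twice the length of the union within $[0,1]$, both before and after contraction.

If the contracted union is the whole circle, there is nothing to prove. Otherwise, consider one of its components, of length $a$. Each arc in it has radius at most $a/2$, so undoing the contraction extends the component by at most $(1/t-1)a/2$ at each end. Its length becomes at most $a/t$. Sum over the components. ∎

Since $\mathbb E\Gamma_K\ge\gamma_+$, some $K$ elimination neighborhoods cover volume at least $\gamma_+$. Put $\rho=\frac12(\eta/K)^{1/n}$ and discard those of radius below $\rho$, losing volume at most $\eta$. Contract the rest by the factor $1-\eta/n$. By Lemma 7, their union still has volume at least $(1-\eta)(\gamma_+-\eta)\ge\gamma_+-2\eta$.

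On this union $r\ge\eta\rho/n$, by Lipschitz continuity. For every $K'$, therefore,
$$\Phi_{K'}\ge\gamma_+-2\eta-e^{-K'(2\eta\rho/n)^n},$$
which gives
$$K_{\rm res}\le\big\lceil K(n/\eta)^n\,\eta^{-1}\ln(1/\eta)\big\rceil.\tag{12}$$
Since $\min\{n,1/(1-\kappa)\}\le2/(1-\kappa+1/n)$, the upper bound in the theorem follows from (11) and (12).

**The lower bound.** We use a grid of pyramids, a shape that Zhao (2026, Theorem 5) also uses as an extremal example for complete certification. Let $1/h$ be a positive integer, let $0<\alpha\le1/3$, and put $\rho=\alpha h$. Define
$$d_i(x)=\operatorname{dist}(x_i,2h\mathbb Z),\qquad r(x)=\frac hn+(1-\kappa)\rho+\kappa\min_id_i(x).$$
This function is positive and $\kappa$-Lipschitz. Under $\lambda$, the $d_i$ are independent and uniform on $[0,h]$.

Let $A=\ln(2/\gamma_-)$. The set where $\min_id_i>Ah/n$ has volume at most $e^{-A}=\gamma_-/2$. Elsewhere,
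$$r\le\rho_0:=(1-\kappa)\rho+(A+1)h/n.$$
Hence $\Phi_K\le\gamma_-/2+K(2\rho_0)^n$ for every $K$, and
$$K_{\rm res}\ge\tfrac12\gamma_-(2\rho_0)^{-n}.\tag{13}$$

On the other hand, $r(z)\ge\rho$ whenever all $d_i(z)\ge\rho$. Thus $x$ is eliminated by every $z$ in the same grid cell of side $h$ that satisfies
$$d_i(z)\in[\rho,h]\cap(d_i(x)-\rho,\ d_i(x)+\rho)\qquad\text{for all }i.$$
Let $a_i(x)$ be the length of this interval. It equals $d_i(x)$ when $d_i(x)\le2\rho$, equals $2\rho$ when $2\rho\le d_i(x)\le h-\rho$, and lies in $[\rho,2\rho]$ otherwise. The nonnegative variable $\ln(2\rho/a_i)$ therefore has mean at most $(2+\ln2)\rho/h\le3\alpha$.

Put $\zeta=(1-\gamma_+)/2$. By Markov's inequality,
$$\prod_ia_i(x)\ge(2\rho)^ne^{-3\alpha n/\zeta}$$
outside a set of volume at most $\zeta$. The product is a lower bound on the probability that one sample eliminates $x$. Since $2\rho\le1$, it follows that
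$$K_{\rm cov}\le\big(1+\ln(1/\zeta)\big)(2\rho)^{-n}e^{3\alpha n/\zeta}.$$
Combining this with (13), and writing $c_0=\gamma_-/(2+2\ln(1/\zeta))$, we obtain
$$\Big(\frac{K_{\rm res}}{K_{\rm cov}}\Big)^{1/n}\ge\frac{c_0^{1/n}\,e^{-3\alpha/\zeta}}{1-\kappa+(A+1)/(\alpha n)}.\tag{14}$$

Taking $\alpha=1/3$ proves the lower bound. If $n(1-\kappa)\to\infty$, take $\alpha=(n(1-\kappa))^{-1/2}$. The right side of (14) is then $(1-o(1))/(1-\kappa)$, which matches (11). Finally, this right side does not depend on $h$, while (13) tends to infinity as $h\to0$. ∎
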